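# C-SOL: Centered Sampling for instance-Optimal Linear bounding of scalar functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Robustness certifiers for neural networks replace an activation function $f$ on a convex region $R\subset\mathbb R^d$ by linear bounds. The SOL algorithm of Biktairov and Deshmukh finds a sound bound within $\varepsilon$ of the tightest one in time $O(\varepsilon^{-2d})$, and its authors hypothesize a typical time of $O(\log^\beta\frac1\varepsilon)$. We determine the complexity of this problem instance by instance, for Lipschitz functions on convex bodies and for functions with Lipschitz gradient on polytopes. We give a deterministic algorithm, C-SOL, whose total running time is bounded by an explicit integral. Whenever the supplied Lipschitz constant exceeds the true one by a fixed factor, the same integral bounds from below the number of queries of every algorithm, including randomized algorithms designed for the given $f$. The two bounds differ only by a constant factor. In particular, C-SOL takes $O(\log\frac1\varepsilon)$ time on nondegenerate smooth instances, so the hypothesized rate is attained with the best possible exponent $\beta=1$.

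## 1 Introduction

A neural network is certified as robust by proving that its prediction is constant on a neighborhood of an input. Scalable certifiers do this by propagating linear bounds through the network [15]. Each neuron then poses a small optimization problem: to find a tight linear bound for its activation function over the range of its inputs.

Biktairov and Deshmukh [6] treated this problem for general functions. They characterized the tightest bounds and introduced SOL, which approximates one by adaptive sampling. Its proved running time is $O(\varepsilon^{-2d})$, while its measured running time is close to $\log^2\frac1\varepsilon$. This leaves open how much work a given instance requires, and whether one algorithm can always get by with that much.

We answer both questions. The main idea is to guide the sampling by a bound that is central among all near-optimal bounds. Our contributions are the following:

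- we express the difficulty of an instance as an integral $N_s(f,\varepsilon)$ that measures how much room the near-optimal bounds leave above $f$;
- we give an algorithm that uses $O(N_s)$ function values and arithmetic operations, and prove that every algorithm needs $\Omega(N_s)$ queries when the Lipschitz constant has a margin (Theorem 1);
- we deduce a running time of $O(\log\frac1\varepsilon)$ on nondegenerate instances, and in expectation for GeLU, Swish and Log Log on the random intervals used as a benchmark in [6].

## 2 Related work

AutoLiRPA [15] bounds a function by decomposing it into elementary operations, and LinSyn [12] combines sampling with an SMT solver. Neither guarantees optimality. SLiR [11] uses Lipschitz optimization to obtain sound offsets for varying slopes. SOL [6] is the closest work. Its uniform variant, run with a linear-time LP solver, takes $O(\varepsilon^{-d})$ time but does not adapt to the instance. We know of no earlier instance-optimality result for linear bounding.

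Such results exist for certified maximization of Lipschitz functions. The number of evaluations there is governed by $\int(\max f-f+\varepsilon)^{-d}$. This was shown by Hansen, Jaumard and Lu [8] for $d=1$, by Bachoc, Cesari and Gerchinovitz [3] up to a logarithm for all $d$, and by Zhao [16] without the logarithm. The lower bounds in [3, 16] require a margin, as ours does. Maximization corresponds to bounding with a prescribed slope. In our problem the slope is unknown, and equally tight bounds can have very different certification costs. We also treat Lipschitz gradients and account for all arithmetic.

Linear bounding is a semi-infinite program. Still [14] gives error rates for discretizing such programs and shows the importance of boundary samples. Seidel and Küfer [13] give an adaptive discretization with quadratic convergence. These rates concern mesh sizes and outer iterations, and do not determine the number of evaluations needed for soundness.

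We borrow several tools: central iterates [7], barycentric spanners [2], the use of stationarity in second-order covering methods [4], merge-and-reduce with summable errors [5, 1], and charging to nested nets [9]. The logarithmic cutoff in section 5.1 is a standard device in analysis.

## 3 Instance-optimal linear bounding

In this section we define the problem and its complexity measure, and state the main theorem.

Let $R\subset\mathbb R^d$ be compact and convex, with volume $V>0$, diameter $D$ and center of mass $x_c$. Linear functions may have a constant term. A linear function $g$ is *sound* if $g\ge f$ on $R$. Lower bounds on $f$ are obtained by passing to $-f$. We consider the two classes of [6]:

- $\mathcal F_1(L)$ consists of the $L$-Lipschitz functions on $R$. Here we put $\mathcal G=\{R\}$ and $X=\emptyset$.
- $\mathcal F_2(L)$ consists of the functions with $L$-Lipschitz gradient on $R$. Here we assume that $R$ is a polytope. We let $\mathcal G$ be its set of faces of positive dimension, including $R$, and $X$ its set of vertices.

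**Definition** ($\varepsilon$-optimal linear bounding problem). *Given $R$, $L$, $\varepsilon$ and query access to $f\in\mathcal F_s(L)$, find a sound $g$ whose discrepancy $\int_R(g-f)$ is within $\varepsilon$ of the minimum.*

By [6, Proposition 1 and Theorem 1], the discrepancy of a sound $g$ is $Vg(x_c)$ plus a constant, and the least value of $g(x_c)$ is

$$v=\max\Big\{\sum_i\lambda_if(x_i)\ :\ \sum_i\lambda_ix_i=x_c\Big\},\tag{1}$$

where the maximum is over finite convex combinations of points of $R$. Fix an optimal bound $g^*$. For $b\ge v$ put

$$K(b)=\{g\text{ sound}: g(x_c)\le b\},\qquad \sigma_b(x)=\max_{g\in K(b)}g(x)-f(x).$$

The set $K(b)$ is convex, and it is compact because $x_c$ is interior. With $\tau=\varepsilon/V$, the valid answers are the members of $K(v+\tau)$. We call the continuous function $\sigma=\sigma_{v+\tau}$ the *slack*. Since $g^*+\tau$ is a valid answer,

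$$\sigma\ge g^*-f+\tau\ge\tau.\tag{2}$$

It matters which answer one tries to certify. For $f=x_1x_2$ on $[0,1]^2$, with $s=L=2$, both $x_1$ and $(x_1+x_2)/2$ are optimal. The first touches $f$ along two edges. Certifying $x_1+\varepsilon$ therefore takes $\Omega(\varepsilon^{-1/2})$ samples, since a bump of radius $O(\sqrt\varepsilon)$ could hide anywhere along them. The second touches $f$ at only two corners, and we will see that C-SOL solves this instance in constant time.

The following form of barycentric spanner [2] selects a good bound in general. Put $m=d+2$.

**Definition** (Frame). *A frame of $K(b)$ consists of affinely independent $g_1,\dots,g_m\in K(b)$ such that*
$$K(b)\subseteq E:=\Big\{\sum_i\mu_ig_i:\ \sum_i\mu_i=1,\ |\mu_i|\le3\Big\}.$$
*Its center is $\bar g=\frac1m\sum_ig_i$.*

**Proposition 1.** *Let $b>v$.*

1. *If $P$ is compact and convex and $P\subseteq K(b)\subseteq 2P-P$, then the vertices of a simplex of largest volume in $P$ form a frame of $K(b)$.*
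2. *The center of any frame of $K(b)$ satisfies $\sigma_b\le3m(\bar g-f)$ on $R$.*

*Proof.* The set $K(b)$ contains a neighborhood of $g^*+(b-v)/2$, so $P$ has full dimension. Each barycentric coordinate of a point of $P$ is, in absolute value, the volume of a simplex in $P$ divided by the largest such volume. The coordinates are thus bounded by 1 on $P$ and by 3 on $2P-P$. For the second claim, every $g\in K(b)$ satisfies $g-f=\sum\mu_i(g_i-f)\le3\sum(g_i-f)$. $\square$

So a single bound attains a constant fraction of the largest possible gap at all points at once. This suggests measuring an instance by

$$N_s(f,\varepsilon)=1+\sum_{F\in\mathcal G}\int_F\Big(\frac{L}{\sigma(x)}\Big)^{\dim F/s}dx,\tag{3}$$

where each integral uses the volume of dimension $\dim F$.

We count real arithmetic operations, evaluations of $f$ and evaluations of the gauge of $R$ at unit cost. For polytopes the gauge reduces to arithmetic. Quantities that depend only on the shape of $R$ are precomputed. Competing algorithms may use *local queries*, whose answer at $x$ is determined by the restriction of $f$ to any neighborhood of $x$. Values and derivatives are examples.

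We assume $\tau\le LD^s$. A larger $\tau$ can be replaced by $LD^s$, for which $N_s=O(1)$ by (2).

**Theorem 1.** *Let $s\in\{1,2\}$.*

1. *For every $f\in\mathcal F_s(L)$, the deterministic algorithm C-SOL returns an $\varepsilon$-optimal bound in time $O(N_s(f,\varepsilon))$. It queries only values of $f$.*
2. *Suppose a randomized algorithm with local queries returns an $\varepsilon$-optimal bound with probability at least $3/4$ on each member of $\mathcal F_s(L)$. Let $0<\gamma<1$. Then on every $f\in\mathcal F_s((1-\gamma)L)$ it makes $\Omega(N_s(f,\varepsilon))$ queries in expectation.*

*The constants depend only on $d$, on the shape of $R$ up to similarity and, in part 2, on $\gamma$.*

Part 2 covers an algorithm that begins by querying a smallest sample that certifies an answer for $f$. Under the margin assumption, the whole running time of C-SOL is therefore within a constant of the size of that sample.

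Part 1 is proved in section 4 and part 2 in section 5.1. Rescaling preserves (3), so in both proofs we take $D=L=1$ and $\tau\le1$.

## 4 C-SOL

The algorithm maintains a level $b>v$ and a frame of $K(b)$. Each round refines the sample according to the center of the frame, and then solves a linear program of constant size to reduce $b-v$ by a constant factor.

To start, let $\pi$ be the linear interpolant of $f$ at $d+1$ fixed affinely independent points of $R$. Since $f$ is uniformly within 1 of some linear function, $|f-\pi|\le C_0$ for a constant $C_0\ge1$. Let $U$ be the compact set of linear $g$ with $g\ge0$ on $R$ and $g(x_c)\le1$. Put

$$b_1=\pi(x_c)+3C_0,\qquad P_1=\pi+C_0+2C_0U.$$

Then $2C_0\le b_1-v\le4C_0$, and

$$P_1\subseteq K(b_1)\subseteq\pi-C_0+4C_0U=2P_1-(\pi+3C_0)\subseteq2P_1-P_1.$$

Proposition 1 gives the first frame from a largest simplex of $U$. The inclusions also show that $\sigma_{b_1}=O(1)$. If $s=1$, then $\pi$ has bounded slope. In that case there is a constant $G$ such that $|\nabla g|\le G$ for all $g\in E$, for every frame at a level $b\le b_1$.

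### 4.1 Discrete problem

For $F\in\mathcal G$ of dimension $k$, identify its affine hull with $\mathbb R^k$, placing the origin in the relative interior of $F$. Let $\|\cdot\|_F$ be the gauge of $F$. The radial map $y\mapsto y\|y\|_\infty/\|y\|_F$ is bi-Lipschitz and takes $[-1,1]^k$ onto $F$.

The *cells* of depth $i$ are the images of the $2^{ki}$ dyadic subcubes. They form a tree with root $F$. The sample point $x_Q$ of a cell $Q$ is the image of the center of its cube. There are constants $h_0>0$ and $0<\theta\le1$ such that, with $h_Q=h_02^{-i}$,

$$\operatorname{diam}Q\le h_Q,\qquad Q\text{ contains the $k$-dimensional ball of radius }\theta h_Q\text{ about }x_Q.\tag{4}$$

The *current cells* are obtained from the roots by repeatedly replacing a cell with its children. Those belonging to $F$ cover $F$ and overlap only in null sets. Define the gap threshold and the normalized gap by

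$$\Delta_Q=\begin{cases}(1+G)h_Q,&s=1,\\ h_Q^2/2,&s=2,\end{cases}\qquad z_Q(g)=\frac{g(x_Q)-f(x_Q)}{\Delta_Q}.$$

For an affine functional $z$ of $g$, put $\|z\|_b=\max_{K(b)}|z|$. This norm cannot increase when $b$ decreases. A frame approximates it:

$$\max_i|z(g_i)|\le\|z\|_b\le\max_E|z|\le3m\max_i|z(g_i)|.\tag{5}$$

Let $A=4(3m+1)$. In each round the algorithm will establish two conditions.

- **(I)** Every current cell has $z_Q(\bar g)\ge A$.
- **(II)** The current cells are divided into $O(1)$ groups. Each group has a *representative* member $T$, and $\|z_Q-z_T\|_b\le1$ for all its members $Q$.

**Definition** (Discrete problem). *Minimize $g(x_c)$ over the polytope*
$$P=\{g\in E:\ g\ge f\text{ on }X,\ \ z_T(g)\ge3m+1\text{ for all representatives }T\}.$$

This polytope has $O(1)$ constraints, so its vertices can be listed in constant time. The same holds after adding one more constraint. A largest simplex in such a polytope is also found in constant time, because one exists with all its corners at vertices.

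### 4.2 Soundness conditions

The next proposition passes from the sample points to the whole region.

**Proposition 2.** *Suppose that $g\ge f$ on $X$, that $z_Q(g)\ge1$ for all current cells, and, if $s=1$, that $|\nabla g|\le G$. Then $g$ is sound. Moreover, for $v<b\le b_1$ and every cell $Q$,*

$$\max_{y\in Q}\sigma_b(y)=O(\sigma_b(x_Q)+\Delta_Q).\tag{6}$$

We prove this for each class in turn, writing $u=g-f$.

#### 4.2.1 Lipschitz functions

If $|\nabla g|\le G$, then $|u(y)-u(x_Q)|\le\Delta_Q$ on $Q$. This gives soundness, as in [6]. Applied to each $g\in K(b)$, it also gives (6).

#### 4.2.2 Lipschitz gradients

Suppose that $u$ has a negative minimum at $x$. Then $x\notin X$, so $x$ lies in the relative interior of some $F\in\mathcal G$, and the derivatives of $u$ along $F$ vanish at $x$. A current cell $Q$ of $F$ containing $x$ then has $u(x_Q)\le u(x)+h_Q^2/2<\Delta_Q$, a contradiction.

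For (6), take $g\in K(b)$ and $y\in Q$. By (4), the point $y'=x_Q-\theta(y-x_Q)$ lies in $R$. Hence

$$0\le u(y')\le u(x_Q)-\theta\,\nabla u(x_Q)\cdot(y-x_Q)+\theta^2h_Q^2/2.$$

Taylor's inequality at $y$ now yields $u(y)\le(1+1/\theta)u(x_Q)+h_Q^2$. Maximizing over $g$ completes the proof. $\square$

### 4.3 The algorithm

One discrete problem supplies both the next level and the next frame.

**Proposition 3.** *Assume (I) and (II). Let $t=b-v$, let $p$ be the value of the discrete problem, and put $b'=(b+p)/2$ and $P'=\{g\in P:g(x_c)\le b'\}$. Then every member of $P$ is sound, and*

$$0\le p-v\le\frac t4,\qquad \frac t2\le b'-v\le\frac{5t}8,\qquad P'\subseteq K(b')\subseteq2P'-P'.$$

*Proof.* For $g\in P$, conditions (II) and (5) give $z_Q(g)\ge z_T(g)-3m\ge1$. So $g$ is sound by Proposition 2.

Each $z_T$ is nonnegative on $K(b)$, and $z_T(\bar g)\ge A$ by (I). Therefore

$$\tfrac34K(b)+\tfrac14\bar g\subseteq P.\tag{7}$$

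Applying this to $g^*$ gives the bounds on $p$ and hence on $b'$.

Let $\hat g=(g^*+\bar g)/2$, which belongs to $K(v+t/2)\subseteq K(b')$. For $g\in K(b')$, the function

$$\tfrac12(g+\hat g)=\tfrac34\big(\tfrac23g+\tfrac13g^*\big)+\tfrac14\bar g$$

belongs to $K(b')$ by convexity and to $P$ by (7). It thus belongs to $P'$. The choice $g=\hat g$ shows that $\hat g\in P'$. Consequently $g\in2P'-P'$. $\square$

For $s=2$ we add a test that recognizes optima determined by the vertices. Among the minimizers of $g(x_c)$ subject only to $g\ge f$ on $X$, let $g^0$ be one closest to $\bar g$ in the supremum norm on $R$. It is found by two linear programs of constant size. Let $\Delta_{\min}$ be the smallest threshold of a current cell.

The procedure INSERT, described in section 4.4, adds cells to the groups and maintains (II).

---
**Algorithm 1** C-SOL

Start with $b=b_1$, its frame, and no groups. For rounds $j=1,2,\dots$:

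1. Let $\bar g$ be the center of the frame.
2. If $j=1$, let $Z$ be the set of roots. Otherwise remove every group whose representative has $z_T(\bar g)<A+1$, and let $Z$ consist of their members.
3. Recursively replace each $Q\in Z$ that has $z_Q(\bar g)<A+2$ by its children. Then call INSERT$(Z)$.
4. If $s=2$ and $\|g^0-\bar g\|_\infty\le\Delta_{\min}$, return $g^0$.
5. Solve the discrete problem. If $b-p\le3\tau$, return its solution.
6. Replace $b$ by $b'$, and the frame by the vertices of a largest simplex in $P'$.
---

Step 3 terminates because $\bar g-f\ge\sigma_b/(3m)\ge(b-v)/(3m)>0$. By (II), the members of groups that were not removed have $z_Q(\bar g)\ge A$. So (I) holds after step 3. The members of removed groups have $z_Q(\bar g)<A+2$ and are all split. Thus each cell is inserted at most once.

By Propositions 1 and 3, step 6 produces a frame, and $b-v$ decreases geometrically. The algorithm therefore stops. An output of step 4 is sound by (I) and Proposition 2, and it is optimal because it solves a relaxation. An output of step 5 is sound and has $p-v\le(b-p)/3\le\tau$.

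Finally, step 6 is reached only if $b-v>3\tau$, in which case $b'-v>\tau$. Since $b_1-v\ge2$, we have $\sigma\le\sigma_b$ in every round.

### 4.4 On the complexity of C-SOL

Let $n$ be the total number of cells created and $J$ the number of rounds.

**Proposition 4.** *We have $n=O(N_s(f,\varepsilon))$ and $J=O(n)$.*

*Proof.* If $Q'$ is split at level $b$, Proposition 1 gives $\sigma_b(x_{Q'})\le3m(A+2)\Delta_{Q'}$. By (6), each child $Q$ satisfies

$$\sigma\le\sigma_b\le C_1\Delta_Q\quad\text{on }Q\tag{8}$$

for a constant $C_1$. The roots satisfy (8) as well, and it persists in later rounds. By (4) and (8), each final cell of dimension $k$ has $\int_Q\sigma^{-k/s}=\Omega(1)$. So there are $O(N_s)$ final cells, and at most twice as many cells in total.

Next we show that $\Delta_{\min}=O(b-v)$ in every round that reaches step 5. For $s=1$, the function $\bar g-\Delta_{\min}$ is sound by (I) and Proposition 2. Hence $\Delta_{\min}\le b-v$.

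For $s=2$ we use Hoffman's bound [10]. It states that the distance from a point to the solution set of a feasible finite system of linear inequalities is at most $H$ times the largest violation, where $H$ depends only on the coefficient matrix and the norm. Apply it to the system consisting of $g\ge f$ on $X$ and $g(x_c)\le g^0(x_c)$, whose matrix depends only on $R$. This gives

$$\|g^0-\bar g\|_\infty\le H\big(\bar g(x_c)-g^0(x_c)\big).$$

Since step 4 failed, we can move from $\bar g$ a distance $\Delta_{\min}$ along the segment to $g^0$. The result is sound by (I) and Proposition 2, and its value at $x_c$ is at most $b-\Delta_{\min}/H$. Hence $\Delta_{\min}\le H(b-v)$.

In round $j$ we have $b-v=O((5/8)^j)$. So some cell has depth $\Omega(J)-O(1)$, and counting its ancestors gives $J=O(n)$. $\square$

Scanning all cells in every round would cost $O(nJ)$. The groups avoid this. They can be kept few because, by (8), all normalized gaps lie in a ball of constant radius.

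**Proposition 5.** *The groups can be maintained, subject to (II), in total time $O(n+J)$.*

*Proof.* A *cluster* is a rooted tree whose leaves are current cells. Each node has a representative leaf below it, and a leaf represents itself. Put $\eta_i=1/(5(i+1)^2)$.

The operation $\mathrm{Pack}_i$ scans a list of clusters and attaches them to new roots. A cluster with representative $T'$ is attached to the first new root whose representative $T$ satisfies

$$\max_l|z_T(g_l)-z_{T'}(g_l)|\le\eta_i/(3m).$$

If there is none, it is attached to a fresh root with representative $T'$. By (5), the representatives of a child and its parent satisfy $\|z_T-z_{T'}\|_b\le\eta_i$, in this and all later rounds. By (8), the vectors $(z_T(g_l))_l$ lie in $[0,C_1]^m$. A volume comparison shows that $\mathrm{Pack}_i$ creates $O((i+1)^{2m})$ roots, and it spends that much time per input cluster.

We keep linked lists of nodes $\mathcal B_l$ and $\mathcal W_l$ for $l\ge0$, all initially empty. In round $j$, let $2^i$ be the largest power of two dividing $j$. Then INSERT$(Z)$ does the following.

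1. Discard the nodes in $\mathcal W_0,\dots,\mathcal W_i$, keeping all other nodes.
2. Set $\mathcal B_i=\mathrm{Pack}_i(\mathrm{Pack}_0(Z)\cup\mathcal B_0\cup\dots\cup\mathcal B_{i-1})$, and empty the lists $\mathcal B_0,\dots,\mathcal B_{i-1}$.
3. For $l=i,\dots,0$, set $\mathcal W_l=\mathrm{Pack}_l(\mathcal B_l\cup\mathcal W_{l+1})$.

As in a binary counter, $\mathcal B_i$ is empty before it is assigned. Afterwards, for every $l$, the children of the nodes in $\mathcal W_l$ are exactly the nodes in $\mathcal B_l\cup\mathcal W_{l+1}$. The leaf sets of the $O(1)$ trees rooted in $\mathcal W_0$ therefore partition the current cells. These are the groups.

Along a path from a leaf to its root, the indices of the packing operations consist of a zero, a strictly increasing sequence, and a strictly decreasing sequence. The distance from the leaf to the representative of its group is thus at most $3\sum_i\eta_i<1$. This proves (II).

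To remove a group, we delete its tree and unlink its nodes from their lists. This preserves the structure, and its cost is charged to the creation of the deleted nodes. An insertion costs $O(|Z|)$ plus a fixed polynomial in $i+1$, and index $i$ occurs in at most $J/2^i$ rounds. The total is $O(n+J)$. $\square$

All remaining work is constant per cell or per round. Propositions 4 and 5 thus prove part 1 of Theorem 1.

## 5 Evaluation

Our evaluation is analytical. We first compare C-SOL with all other algorithms, and then compute its running time on several families of instances.

### 5.1 Benchmarking against arbitrary algorithms

Fix $f\in\mathcal F_s(1-\gamma)$. Call a cell $Q$ *tight* if it contains a *witness* $y$ with

$$\sigma(y)\le h_Q^s,\qquad \operatorname{dist}(y,X)\ge h_Q/2.$$

The second condition is vacuous for $s=1$. Let $n^*$ be the number of tight cells of all depths, which is finite by (2).

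**Proposition 6.** *We have $N_s(f,\varepsilon)=O(1+n^*)$.*

*Proof.* Fix $F\in\mathcal G$ of dimension $k$ and put $\rho=\sigma^{1/s}$. We bound $\int_F\rho^{-k}$. Points with $\rho>h_0$ contribute $O(1)$. A point $x$ with $\rho(x)\le\min(h_0,\operatorname{dist}(x,X))$ is a witness for a cell of $F$ with $h_Q/2<\rho(x)\le h_Q$. The points assigned to one such cell contribute at most $\operatorname{vol}(Q)(2/h_Q)^k=O(1)$.

It remains, for $s=2$ and each vertex $w$, to treat the closed set where $\sigma(x)\ge|x-w|^2$. If $w\notin F$, the integrand is bounded there. Otherwise use polar coordinates about $w$ in $F$.

On a ray with direction $e$, let $r'$ be the largest radius in this set, and assume $r'>0$. Choose $g\in K(v+\tau)$ attaining $\sigma(w+r'e)$. The function $(g-f)(w+re)-r^2/2$ is concave in $r$, nonnegative at $0$, and at least $r'^2/2$ at $r'$. So $\sigma(w+re)\ge rr'/2$ for $r\le r'$. The ray contributes at most

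$$\int_0^{r'}(rr'/2)^{-k/2}r^{k-1}\,dr=2^{k/2+1}/k.\qquad\square$$

Next we show that any sufficiently wide shell around a witness can hide a violation of every valid answer.

**Proposition 7.** *There are constants $\Lambda,M\ge1$ and $r_0>0$ with the following property. Let $y$ be a witness for $Q$ and let $\Lambda h_Q\le r\le r_0$. Then some $\tilde f\in\mathcal F_s(1)$ equals $f$ outside the shell $\{r/M\le|x-y|\le Mr\}$ and is not upper-bounded by any member of $K(v+\tau)$.*

*Proof.* Write $h=h_Q$ and $\kappa=1-\gamma/2$, and define

$$q(x)=\begin{cases}f(y)+\kappa|x-y|,&s=1,\\ f(y)+\nabla f(y)\cdot(x-y)+\frac\kappa2|x-y|^2,&s=2.\end{cases}$$

Fix a smooth $\psi:\mathbb R\to[0,1]$ supported in $[-1,1]$ with $\psi(0)=1$. For $M\ge3$ put

$$\chi(x)=\psi\Big(\frac{\ln(|x-y|/r)}{\ln M}\Big),\qquad\tilde f=f+\chi\,(q-f).$$

For $1\le l\le s$ we have $|\nabla^l\chi|=O(|x-y|^{-l}/\ln M)$ and $|\nabla^{s-l}(q-f)|\le2|x-y|^l$. The product rule gives, almost everywhere,

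$$\nabla^s\tilde f=(1-\chi)\nabla^sf+\chi\nabla^sq+O(1/\ln M).$$

Its operator norm is at most $\kappa+O(1/\ln M)$, which is at most 1 for a large constant $M$. Since $\nabla^{s-1}\tilde f$ is Lipschitz and $R$ is convex, $\tilde f\in\mathcal F_s(1)$. Also $\tilde f=q$ at distance $r$ from $y$.

Now fix $g\in K(v+\tau)$ and put $u=g-f$, so that $0\le u(y)\le h^s$. It suffices to find a unit vector $e$ with $y+re\in R$ and $(g-q)(y+re)<0$.

*Case $s=1$.* Let $R$ contain the ball of radius $2\delta$ about $x_c$, and take $r_0=\delta/2$. If $|y-x_c|\le\delta$, choose any $e$ with $\nabla g\cdot e\le0$.

Otherwise take a combination attaining (1). It satisfies $\sum\lambda_iu(x_i)\le\tau$ and $\sum\lambda_i|x_i-y|>\delta$. As $D=1$, the points with $|x_i-y|\ge\delta/2$ have total weight at least $\delta/2$. One of them therefore has $u(x_i)\le2\tau/\delta$. Let $e$ point from $y$ to it. From $g(x_i)-g(y)\le f(x_i)-f(y)+2\tau/\delta$ we get $\nabla g\cdot e\le1-\gamma+4\tau/\delta^2$.

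In both situations $y+re\in R$. Using $r\le1$ and $\tau\le\sigma(y)\le h$, we obtain

$$(g-q)(y+re)\le h+4h/\delta^2-\gamma r/2.$$

This is negative if $\Lambda$ is large.

*Case $s=2$.* By Carathéodory's theorem, $y=\sum_{i=0}^d\lambda_iw_i$ is a convex combination of distinct vertices with $\lambda_0\ge\dots\ge\lambda_d$. Then $\lambda_0\ge1/(d+1)$ and $h/2\le|y-w_0|\le d\lambda_1$. Let $e$ be the direction of $w_1-w_0$. Shifting weight between these two vertices shows that $y+\xi e\in R$ for $-\alpha h\le\xi\le r_0$, where $\alpha,r_0>0$ depend only on $R$. The inequality

$$0\le u(y-\alpha he)\le h^2-\alpha h\,\nabla u(y)\cdot e+\alpha^2h^2/2$$

gives $\nabla u(y)\cdot e\le Ch$ for a constant $C$. Hence $(g-q)(y+re)\le h^2+Chr-r^2/4$, which is again negative if $\Lambda$ is large. $\square$

*Proof of Theorem 1, part 2.* Let $S$ be the random set of points queried on $f$. We may assume that it is almost surely finite.

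Consider a shell from Proposition 7. If the run on $f$ succeeds and misses the shell, then the run on $\tilde f$ with the same random choices is identical and fails. This event has probability at most $1/4$. The same argument with $f+2$ in place of $\tilde f$ shows that $S$ is nonempty with probability at least $1/2$.

For each tight cell fix a witness $y$, and take the shells with $r=\Lambda h_Q$ and $r=2M^2\Lambda h_Q$. Both radii are at most $r_0$ for all but $O(1)$ cells. With probability at least $3/4-1/4-1/4=1/4$, the set $S$ meets both shells. In that case $S$ has two points at distance at least $h_Q$ from each other, both within $\Gamma h_Q$ of $y$, where $\Gamma=2M^3\Lambda$. We claim that, for any fixed $S$, this happens for only $O(|S|)$ cells.

Choose nested sets $S_0\subseteq S_1\subseteq\dots\subseteq S$, where $S_i$ is maximal with pairwise distances greater than $2^{-i}$. For a cell as above, choose $i$ with $h_Q/8<2^{-i}\le h_Q/4$. Approximating its two points in $S_i$ gives two distinct net points within $(\Gamma+1)h_Q$ of $y$. Charge the cell to the one that entered the nets later, breaking ties arbitrarily. The entry index $i'$ of that point satisfies

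$$h_Q/8<2^{-i'}<2(\Gamma+1)h_Q.$$

All cells charged to this point thus have size $\Theta(2^{-i'})$ and lie within $O(2^{-i'})$ of it. By (4) there are $O(1)$ of them, which proves the claim.

Taking expectations gives $n^*=O(1+\mathbb E|S|)$. Since $\mathbb E|S|\ge1/2$,

$$\mathbb E|S|=\Omega(1+n^*).\tag{9}$$

Proposition 6 completes the proof. $\square$

Instance optimality can be impossible without a margin. Let $s=L=1$, $R=[0,1]$ and $\eta=2\sqrt\varepsilon\le1/4$. For $a\in\eta\mathbb Z\cap[0,1/4]$ put

$$f_a(x)=x-2\min(\eta,\max(0,x-a)).$$

The values at $0,a,a+\eta,1$ determine $f_a$ within $\mathcal F_1(1)$, so some correct algorithm solves this instance with four queries. The optimal values $v=\frac12-2\eta+\eta/(1-a)$ are more than $\varepsilon$ apart, so any valid answer identifies $a$. A value query has at most three possible outcomes on this family. Every deterministic algorithm using values therefore needs $\Omega(\log\frac1\varepsilon)$ queries on some $f_a$.

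### 5.2 Worst-case and typical instances

Here we fix $R$ and $L$ and let $\varepsilon\to0$. By (2), C-SOL always takes $O(\varepsilon^{-d/s})$ time. For $f=0$ we have $K(v+\tau)=\tau U$ and $\sigma=O(\tau)$, so this worst-case order is optimal.

At the other extreme is the product $x_1x_2$ from section 3. Its gap to $(x_1+x_2)/2$ grows at least linearly with the distance from the two touching corners. All integrals in (3) then stay bounded, and the time is $O(1)$. The typical case lies between these two.

**Corollary 1.** *Let $f\in\mathcal F_2(L)$. Suppose that some optimal bound satisfies $g^*-f\ge\mu\operatorname{dist}(\cdot,\Sigma)^2$ for a finite nonempty set $\Sigma$ and some $\mu>0$. Then C-SOL takes $O_f(\log\frac1\varepsilon)$ time. If, in addition, $f\in\mathcal F_2((1-\gamma)L)$ and some combination attaining (1) gives positive weight to a point outside $X$, then every algorithm needs $\Omega_f(\log\frac1\varepsilon)$ queries.*

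*Proof.* By (2), the integral over a face of dimension $k$ is at most a constant times

$$\sum_{y\in\Sigma}\int_F(\tau+\mu|x-y|^2)^{-k/2}dx=O_f(\log\tfrac1\varepsilon).$$

For the second claim, a point $x_i\notin X$ of weight $\lambda_i>0$ has $\sigma(x_i)\le\tau/\lambda_i$. It is thus a witness at $\Omega_f(\log\frac1\varepsilon)$ depths, and (9) applies. $\square$

By Taylor's theorem, the growth condition holds for a $C^2$ function with finitely many touching points and a negative definite Hessian at each. For $d=1$ it suffices that $f''\ne0$ at each of them.

### 5.3 Popular activation functions

The benchmark in [6] averages over random intervals, some of which are nearly degenerate. The logarithmic rate survives this averaging.

**Corollary 2.** *Let $f\in C^3[-B,B]$ with $|f''|\le L$, and suppose that $f''$ and $f'''$ have no common zero. If the endpoints of $R$ are drawn independently and uniformly from $[-B,B]$, then the expected time of C-SOL is $O(\log\frac1\varepsilon)$, with a constant depending on $f$, $B$ and $L$.*

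*Proof.* All intervals are similar, so the constant in Theorem 1 is uniform. Put $u=g^*-f\ge0$. The time is $O(1+\int_R(u+\tau)^{-1/2})$, where $\tau\ge\varepsilon/(2B)$.

Consider an interval on which $|u''|\ge\nu>0$. There $u$ is strongly convex or strongly concave. Hence $u\ge\frac\nu2\operatorname{dist}(\cdot,\Sigma)^2$, where $\Sigma$ consists of the endpoints of the interval and a minimizer of $u$ on it. Such an interval contributes $O(\nu^{-1/2}\log\frac1\varepsilon)$.

The zeros of $f''$ are finitely many and simple. Let $\mu$ be the distance from the endpoints of $R$ to these zeros, capped at a small constant. Consider a zero $x_0$ inside $R$. After a reflection if necessary, $u$ is concave on $[x_0,x_0+\mu]$, with $-u''=\Omega(\mu)$ on the middle half. Thus $u(x_0+\mu/2)=\Omega(\mu^3)$. Concavity then gives $u(x_0+\xi)\ge c\mu^2\xi$ for $0\le\xi\le\mu/2$, with a constant $c>0$.

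For $|x-x_0|\le\alpha\mu$ with $\alpha\le1/6$, a second difference yields

$$2u(x)\ge u(x+2\alpha\mu)+u(x-2\alpha\mu)-O(\alpha^3\mu^3)\ge\big(c\alpha-O(\alpha^3)\big)\mu^3.$$

For a small constant $\alpha$, this neighborhood therefore contributes $O(\mu^{-1/2})$. The rest of $R$ consists of $O(1)$ intervals on which $|u''|=\Omega(\mu)$. So the time is $O(\mu^{-1/2}\log\frac1\varepsilon)$. Finally, $\Pr(\mu\le\xi)=O(\xi)$, which makes $\mathbb E\mu^{-1/2}$ finite. $\square$

Up to positive smooth factors, the second derivatives of GeLU, Swish and Log Log are $2-x^2$, $2-x\tanh(x/2)$ and $1-e^x$. Their zeros are simple, so Corollary 2 covers all three functions benchmarked in [6].

## 6 Conclusion

We have shown that the integral (3) determines both the query complexity and the arithmetic complexity of optimal linear bounding, on every instance whose Lipschitz constant has a margin. One deterministic algorithm attains it. In particular, the polylogarithmic time hypothesized in [6] is achievable with exponent one.

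These results concern C-SOL in exact arithmetic and do not analyze the original SOL iteration. The constants grow quickly with $d$, and we have not measured practical performance. For Lipschitz gradients, regions with curved boundary are not covered.
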